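# On the Richness of the Priors Defined by Deep Random Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide random neural network defines a Gaussian process prior, which usually degenerates with depth. Hayou, Doucet and Rousseau (2018) delay this collapse by making the correlation function of each layer close to the identity on the edge of chaos, and suggest that richer priors result. We determine how far this approach can go, even if the activation function is chosen anew for each depth. On the edge of chaos, a network with $L$ hidden layers has at most a fraction $1/4+1/(2L)$ of its variance in nonlinear components. The activation $x\sqrt{\mathrm{sigmoid}(x)}$ attains $1/4$, whereas Tanh and ELU do not. For arbitrary weight and bias variances, the largest possible fraction in degree $k\ge2$ converges to exactly $k^{-k/(k-1)}$, although a single hidden layer can put all its variance there. Finally, we describe all limiting kernels on the edge of chaos and construct one smooth activation that produces every one of them.

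## 1 Introduction

Infinitely wide networks with random weights are Gaussian processes (Lee et al., 2018). Their correlations forget the input exponentially fast with depth, except on the 'edge of chaos' (Schoenholz et al., 2017). Hayou et al. (2018) showed that, for a class of activations, the correlation function on the edge of chaos tends to the identity as the bias variance vanishes. They proposed this regime as a source of richer Bayesian priors and left open how to compare the activations in their class.

Later work has made the regime quantitative. Hayou et al. (2019) obtained the rate $1/l$ for smooth activations and tuned the bias to the depth. Joudaki and Hofmann (2024) bounded the rate for general activations. Martens et al. (2021), Zhang et al. (2022) and Li et al. (2022) obtained non-degenerate deep kernels from particular families of 'shaped' activations, and Combette et al. (2026) studied the limit at zero bias. For one hidden layer, the whole range of kernels is known: every power series with non-negative coefficients summing to one occurs (Daniely et al., 2016; Simon et al., 2022). We ask what remains of this range at large depth.

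We make three contributions. Firstly, we bound the nonlinear share of the variance on the edge of chaos and find an optimal activation. Secondly, our main result (Proposition 3) gives the sharp bound in every degree for layers close to the identity. We then remove the closeness assumption when all layers are identical. Thirdly, we identify the limiting kernels and realize them all with one activation. Table 1 summarizes the bounds, and the Appendix contains the proofs.

**Table 1.** Suprema over all activations, at a fixed point of the variance.

| Share of the prior variance | One hidden layer | Limit $L\to\infty$ |
|---|---|---|
| All degrees $\ge2$, at criticality | $1/2$ | $1/4$ |
| Degree $k\ge2$, at criticality | $1/k$ | between $\frac{4e^{-2}}{(k+1)^2}$ and $\frac4{k(k-1)}$ |
| Degree $k\ge2$, any $(\sigma_b,\sigma_w)$ | $1$ | $k^{-k/(k-1)}$ |

We use the correspondence between deep kernels and branching processes of Liang and Tran-Bach (2020). From branching theory we borrow comparison with solvable offspring laws (Agresti, 1974; Kersting, 2017) and the reduced process (Fleischmann and Siegmund-Schultze, 1977). Our limiting kernels are embeddable generating functions in the sense of Karlin and McGregor (1968). Conditions on the first coefficients of such functions were studied by Goryainov (1993, 2002). To our knowledge, the sharp bounds in all degrees, the finite-depth bounds and the universal activation are new.

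## 2 On Gaussian process approximations and their kernels

### 2.1 Setup and notations

Take an activation $\phi$, independent weights $W^l_{ij}\sim\mathcal N(0,\sigma_w^2/N_{l-1})$ and biases $B^l_i\sim\mathcal N(0,\sigma_b^2)$, with $N_0=d$. An input $a\in\mathbb R^d$ is propagated by
$$y^1(a)=W^1a+B^1,\qquad y^{l+1}(a)=W^{l+1}\phi(y^l(a))+B^{l+1},\quad 1\le l\le L.$$
We work at infinite width and write $Z,Z_1,Z_2$ for independent standard Gaussians. The variance of a coordinate satisfies $q^{l+1}_a=F(q^l_a)$, where
$$F(x)=\sigma_b^2+\sigma_w^2V(x),\qquad V(x)=\mathbb E[\phi(\sqrt xZ)^2].$$

Let $q>0$ be a fixed point of $F$, and scale the inputs so that $q^1_a=q$. The correlations then satisfy $c^{l+1}_{ab}=f(c^l_{ab})$, with
$$f(x)=\frac{\sigma_b^2+\sigma_w^2\,\mathbb E\big[\phi(\sqrt qZ_1)\,\phi\big(\sqrt q(xZ_1+\sqrt{1-x^2}Z_2)\big)\big]}{q}.$$
The *kernel* of the network is the iterate $K=f^{\circ L}$.

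Let $h_k$ be the orthonormal Hermite polynomials. By Mehler's formula, $f$ is a probability generating function (pgf) whose coefficient of order $k\ge1$ is $\sigma_w^2\,\mathbb E[\phi(\sqrt qZ)h_k(Z)]^2/q$. Conversely, any pgf $\sum_k\alpha_kx^k$ is obtained from $\phi=\sum_k\sqrt{\alpha_k}h_k$ with $(\sigma_b,\sigma_w,q)=(0,1,1)$.

**Definition 1.** The network is *critical* if $f'(1)=\sigma_w^2\mathbb E[\phi'(\sqrt qZ)^2]=1$. It is on the *edge of chaos* (EOC) if, in addition, $q^l_a\to q$ whenever $q_a^1\le q$.

None of our upper bounds uses the second condition.

**Definition 2.** For a pgf $K=\sum_kp_k(K)x^k$, we call $p_k(K)$ the *share of degree $k$* and $\nu(K)=1-p_0(K)-p_1(K)$ the *nonlinear share*.

*Remark.* The correlation $c^1_{ab}=(\sigma_b^2+\sigma_w^2\,a\cdot b/d)/q$ is affine in each input. An output coordinate therefore has the law of $\sqrt q\sum_k\sqrt{p_k}\,Y_k$, where the $Y_k$ are independent Gaussian polynomials of degree at most $k$ with covariances $(c^1_{ab})^k$. In any dimension, a draw from the prior is an affine function plus an independent remainder of variance $q\,\nu(K)$. The share $p_0=K(0)$ is the output correlation of two uncorrelated inputs, so it measures the collapse.

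### 2.2 Limiting behaviour of the correlations

For $k\ge2$, define on $[0,1]$
$$e_k(x)=\frac{x^k-kx+k-1}{k-1}=(1-x)^2\sum_{j=0}^{k-2}\frac{k-1-j}{k-1}\,x^j,\qquad e_\infty(x)=1-x.\tag{1}$$
Then $0\le e_k\le e_k(0)=1$, $|e_k'|\le2$, and $e_k\to e_\infty$ uniformly. Every critical $f$ satisfies
$$f(x)-x=\sum_{k\ge2}(k-1)p_k(f)\,e_k(x),\tag{2}$$
because both sides have the same second derivative and vanish to first order at $1$.

**Definition 3.** Let $\mathcal U$ be the set of functions $u=\sum_{2\le k\le\infty}\mu_ke_k$ with summable $\mu_k\ge0$. Let $\mathcal U_0$ be the dense subset of finite sums with $\mu_\infty=0$. We write $K_u$ for the time-one map of $\dot x=u(x)$ on $[0,1]$, and $\mathcal K=\{K_u:u\in\mathcal U\}$.

The next lemma is the standard convergence of the Euler scheme. Convergence of functions will always mean uniform convergence on $[0,1]$.

**Lemma 1.** *If $f_n$ are pgfs, $L_n\to\infty$ and $L_n(f_n-\mathrm{id})\to u\in\mathcal U$, then $f_n^{\circ L_n}\to K_u$. The limit is a pgf and every share converges. The map $u\mapsto K_u$ is continuous.*

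## 3 Edge of Chaos

### 3.1 The nonlinear share

A critical pgf has $\sum_k kp_k=1$. With one hidden layer this gives $\nu\le1/2$ and $p_k\le1/k$, and both bounds are attained. Depth halves the first one.

**Proposition 1.** *Let $K=f^{\circ L}$ with $f$ critical, and let $p_0=K(0)$. Then*
$$\nu(K)\le\Big(1+\frac2L\Big)p_0(1-p_0)\le\frac14+\frac1{2L}.$$
*At every depth, the maximum of $\nu(K)$ over critical $f$ is attained by $Q_t(x)=x+t(1-x)^2$ for some $t\in[0,1/2]$.*

Thus the nonlinear fraction $\nu/(1-p_0)$ of the non-constant variance is at most $(1+2/L)p_0$. If a very deep critical prior is to be 90% nonlinear in this sense, uncorrelated inputs must have outputs with correlation about $0.9$ or more.

### 3.2 An optimal activation function

We now fix $\phi$ and let $\sigma_b\to0$, as in Proposition 4 of Hayou et al. (2018). As they do, we call $\phi$ ReLU-like if it is linear on each half-line. For an absolutely continuous $\Psi$ with $\mathbb E[\Psi'(Z)^2]<\infty$, put
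$$u_\Psi=\sum_{k\ge2}(k-1)\,\mathbb E[\Psi(Z)h_k(Z)]^2\,e_k\in\mathcal U.$$
Since $\sum_k k\,\mathbb E[\Psi(Z) h_k(Z)]^2=\mathbb E[\Psi'(Z)^2]$, the function $u_\Psi$ depends continuously on $\Psi'$ in Gaussian $L^2$.

**Lemma 2.** *Let $\phi$ be Lipschitz and not ReLU-like, with $\phi(0)=0$. Let $q>0$.*

*(i) Exactly one pair $(\sigma_b,\sigma_w)$ makes $q$ a critical fixed point, and $0<\sigma_b^2\le q$.*

*(ii) This pair is on the EOC if $V$ is non-decreasing and $V(x)/x\ge V(q)/q$ on $(0,q]$.*

*(iii) If $\phi(\sqrt qz)=\alpha\sqrt q\,(z+\varepsilon\Psi(z))$, then $f-\mathrm{id}=\varepsilon^2u_\Psi/\mathbb E[(1+\varepsilon\Psi'(Z))^2]$.*

**Proposition 2.** *Let $\phi$ be Lipschitz with $\phi(0)=0$. Assume that*
$$\phi'(x)=\alpha(1+\psi'(x))+o(|x|^{\lambda-1})\quad\text{as }x\to0,$$
*where $\alpha\neq0$ and $\psi\not\equiv0$ is positively homogeneous of degree $\lambda>1$. If $q\to0$ and $Lq^{\lambda-1}\to t>0$, the critical kernel converges to $K_{tu_\psi}$. As $t$ varies, the share $p_0$ of this limit takes every value in $(0,1)$, and*
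$$\nu=1-p_0-\frac{u_\psi(p_0)}{u_\psi(0)}\le p_0(1-p_0).$$
*Equality holds if and only if $\psi$ is a multiple of $x^2$.*

**Example.** Let $\phi_*(x)=x\sqrt{\mathrm{sigmoid}(x)}$, for which $\psi(x)=x^2/4$. Since $\phi_*(x)^2+\phi_*(-x)^2=x^2$, we have $V(x)=x/2$, as for ReLU. By Lemma 2, every $q>0$ gives a point of the EOC. So $\phi_*$ attains the limiting bound of Proposition 1 at every level of $p_0$, and no other activation can do better in the limit.

Swish also has a quadratic $\psi$, but its critical fixed points with small $q$ are unstable (Hayou et al., 2019; Roberts et al., 2021). Tanh and ELU satisfy Lemma 2(ii), since on each half-line $|\phi(x)|$ increases with $|x|$ while $\phi(x)/x$ does not. Table 2 answers the comparison question of Hayou et al. (2018) for these activations, under the criterion of nonlinear share.

**Table 2.** Largest limiting nonlinear share on the EOC as $\sigma_b\to0$.

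| Activation | $u_\psi$, up to a constant | $\max_t\nu$ |
|---|---|---|
| $x\sqrt{\mathrm{sigmoid}(x)}$ | $(1-x)^2$ | $1/4$ |
| ELU | given by $u''=\frac14+\frac{\arcsin x}{2\pi}$ | $\approx0.225$ (numerical value) |
| Tanh | $(1-x)^2(1+x/2)$ | $1/(3\sqrt3)\approx0.192$ |

## 4 Sharp bounds in every degree

We now drop criticality and allow a different correlation function $f_l$ in each layer. This covers layer-dependent activations, and inputs of equal norm whose variance is not at a fixed point. The closeness of a layer to a linear one is measured by
$$\frac{f_l'(0)}{f_l'(1)}=\frac{\mathbb E[\phi'(\sqrt{q^l}Z)]^2}{\mathbb E[\phi'(\sqrt{q^l}Z)^2]}.$$
For a critical layer, (2) gives $1-f'(0)\le2f(0)$. The ratio is then at least $1-2\sup_{[0,1]}|f(x)-x|$, and it tends to $1$ in the regime of Hayou et al. (2018). Put
$$C_k=k^{-k/(k-1)}\in\Big[\frac1{2k},\frac1k\Big].$$

**Proposition 3 (Main Result).** *Let $\theta\in(0,1)$, and let $f_1,\dots,f_L$ be non-constant pgfs with $f_l'(0)\ge\theta f_l'(1)$. For every $k\ge2$, the shares of $K=f_L\circ\dots\circ f_1$ satisfy*
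$$\frac{p_k}{1-p_0}\le B_k(\theta):=\frac{(k-1)\,C_k}{\theta+\theta^2+\dots+\theta^{k-1}}\le C_k+\frac{1-\theta}\theta,\qquad p_k\le\theta^{1-k}p_1.$$
*The value $B_k(\theta)$ is attained when $\theta^L=k^{-1/(k-1)}$ and $f_l(x)=\theta x+(1-\theta)x^k$ for all $l$.*

The bounds do not depend on the depth. As $\theta\to1$ they become $p_k\le C_k(1-p_0)$ and $p_k\le p_1$. So nearly linear layers cannot concentrate the prior on one nonlinear degree, however many are stacked.

When all layers are identical, depth alone forces the same constant.

**Proposition 4.** *For every pgf $f$, every $L\ge1$ and every $k\ge2$, the share $p_k=p_k(f^{\circ L})$ satisfies*
$$p_k^2\,(p_k-C_k)\le\frac{23\log k}{L}.$$
*Moreover, over all activations and all $(\sigma_b,\sigma_w,q)$ with $F(q)=q>0$,*
$$C_k\le\sup p_k\le C_k+\min\Big\{\frac{92k^2\log k}L,\ \Big(\frac{23\log k}L\Big)^{1/3}\Big\}.$$

The second error term is small as soon as $L\gg\log k$. This threshold is optimal, since $f(x)=x^2$ gives $p_k=1$ for $k=2^L$. In probabilistic terms, the largest probability that generation $L$ of a Galton–Watson process has exactly $k$ individuals tends to $k^{-k/(k-1)}$.

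## 5 A universal activation function

Part (i) below is a compactness statement of a kind familiar from the embedding problem. Part (ii) is modelled on Doeblin's universal laws (Feller, Vol. II, XVII.9). It shows that changing the activation with the depth yields no limit beyond those reached by tuning the initialization of one activation.

**Proposition 5.** *(i) Let $K_n=f_n^{\circ L_n}$ with $f_n$ critical, $L_n\to\infty$ and $\sup_nK_n(0)<1$. Then $\sup_{[0,1]}|f_n-\mathrm{id}|=O(1/L_n)$, and a subsequence of $K_n$ converges to an element of $\mathcal K$.*

*(ii) There is an increasing $C^\infty$ activation, equal to Tanh outside any prescribed neighbourhood of $0$, with the following property. There are points $(\sigma_{b,n},\sigma_{w,n})$ on its EOC with $\sigma_{b,n}\to0$, and depths $L_n\to\infty$, such that every element of $\mathcal K$ is a subsequential limit of the corresponding kernels.*

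In high degrees, criticality costs a further factor of order $k$.

**Proposition 6.** *For every $k\ge2$,*
$$\frac{4e^{-2}}{(k+1)^2}\le\lim_{L\to\infty}\ \sup_{f\ \mathrm{critical}}p_k(f^{\circ L})=\sup_{K\in\mathcal K}p_k(K)\le\frac4{k(k-1)}.$$

## 6 Conclusion and Discussion

The non-constant kernels available at infinite depth on the EOC are exactly those of $\mathcal K$. The small-bias regime of Hayou et al. (2018) reaches all of them with a suitable activation. They are nevertheless much more constrained than shallow kernels: at least three quarters of their variance is affine, no nonlinear degree outweighs the linear one, and degree $k$ carries a share $O(k^{-2})$.

These results concern the prior at infinite width for inputs of equal norm, and make no claim about training. The finite-depth extremal examples are realized by polynomial activations, whose variance fixed point need not be attracting. Proposition 5(ii) provides EOC points only along a sequence of bias variances. The exact constants in Proposition 6 remain open.

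## Appendix A: Proofs

For a non-constant pgf $f$, write $x_j=f^{\circ j}(0)$ and $\gamma_j=1-x_j$. The sequence $x_j$ is non-decreasing and stays below $1$. We also write
$$G(x)=\frac{1-f(x)}{1-x}=\sum_{i\ge0}T_ix^i,\qquad T_i=\sum_{k>i}p_k(f),$$
so that $\gamma_{j+1}=G(x_j)\gamma_j$ and $G(x_j)\le1$.

If $f$ is critical, (1) and (2) give $f(x)=x+(1-x)^2m(x)$, where $m$ has non-negative coefficients and $m(0)=f(0)$. In that case
$$\gamma_{j+1}=\gamma_j-m(x_j)\gamma_j^2,\qquad \frac1{\gamma_L}\ge1+Lf(0),\qquad f'\ge2G-1.\tag{3}$$
The second relation follows from $1/\gamma_{j+1}\ge1/\gamma_j+m(x_j)$. The third follows from $f'=2G-1+(1-x)^2m'$, and is an equality for $f=Q_t$.

### A.1 Convergence to the flow: proof of Lemma 1

The function $u$ is non-negative, vanishes at $1$, and is Lipschitz with constant $\Lambda=2u(0)$. Its flow $\Phi_s$ therefore preserves $[0,1]$ and is $e^{\Lambda s}$-Lipschitz. By assumption, $\sup|f_n-\Phi_{1/L_n}|=o(1/L_n)$. Telescoping gives
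$$\sup|f_n^{\circ L_n}-\Phi_1|\le e^\Lambda L_n\cdot o(1/L_n)\to0.$$
By the continuity theorem (Feller, Vol. I, XI.6), a uniform limit of pgfs on $[0,1]$ is a pgf and the coefficients converge. Continuity in $u$ is Gronwall's inequality. ∎

For $u\in\mathcal U_0$ and $L\ge2u(0)$, the function $\mathrm{id}+u/L$ is a critical pgf. By density, every element of $\mathcal K$ is therefore a pgf.

### A.2 The nonlinear share: proof of Proposition 1

Put $\gamma=\gamma_L=1-p_0$ and $\beta_j(t)=1-Q_t^{\circ j}(0)$.

**Case $\gamma\le\beta_L(1/2)$.** Since $Q_{1/2}'(0)=0$, we have
$$\nu(K)\le\gamma\le\beta_L(1/2)=\nu(Q_{1/2}^{\circ L}).$$
By (3), $\gamma\le\beta_L(1/2)\le2/(L+2)$. Hence $(1+2/L)(1-\gamma)\ge1$, and the stated bound follows.

**Case $\gamma>\beta_L(1/2)$.** By continuity, there is $t\in[0,1/2)$ with $\beta_L(t)=\gamma$. Write $\beta_j=\beta_j(t)$.

We claim that $\beta_j\le\gamma_j$ for all $j\le L$. Otherwise, let $j+1$ be the first index where this fails. The map $s\mapsto s-ts^2$ is increasing on $[0,1]$, so (3) forces $m(x_j)>t$. Then $m(x_i)>t$ for all $i\ge j$. By induction, $\gamma_i<\beta_i$ for all $i>j$, which contradicts $\gamma_L=\beta_L$.

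For $0\le j<L$, let $s_j=\log(\gamma_j/\gamma_{j+1})=-\log G(x_j)$ and $s_j^*=\log(\beta_j/\beta_{j+1})$. Both sequences are non-increasing. By the claim, the partial sums of $s$ are at most those of $s^*$, and the totals agree. In particular, all terms lie in $[0,\log2)$, where $\omega(s)=-\log(2e^{-s}-1)$ is convex. Karamata's inequality gives $\sum_j\omega(s_j)\le\sum_j\omega(s_j^*)$. With (3), this yields
$$p_1(K)=\prod_{j<L}f'(x_j)\ge e^{-\sum_j\omega(s_j)}\ge e^{-\sum_j\omega(s_j^*)}=p_1(Q_t^{\circ L}).$$
The two kernels have the same $p_0$, so $\nu(K)\le\nu(Q_t^{\circ L})$.

Since $(1-t\beta_j)^2\le1-2t\beta_{j+1}$, we also have
$$\frac{p_1(Q_t^{\circ L})}{\gamma^2}=\prod_{j<L}\frac{1-2t\beta_j}{(1-t\beta_j)^2}\ge\prod_{j<L}\frac{1-2t\beta_j}{1-2t\beta_{j+1}}\ge1-2t.$$
Applying (3) to $Q_t$ gives $t\gamma\le(1-\gamma)/L$. Therefore
$$\nu(K)\le\gamma-\gamma^2+2t\gamma^2\le(1+2/L)\,\gamma(1-\gamma).$$

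In both cases, $\nu(K)\le\max_{0\le t\le1/2}\nu(Q_t^{\circ L})$. ∎

### A.3 An optimal activation function: proofs of Lemma 2 and Proposition 2

**Proof of Lemma 2.** (i) Let $Y=\sqrt qZ$. The two equations force $\sigma_w^2=1/\mathbb E[\phi'(Y)^2]$ and $\sigma_b^2=q-\sigma_w^2V(q)$. Put $\rho(y)=\phi(y)/y$. Gaussian integration by parts for the Lipschitz function $\phi(y)^2/y$ gives
$$V(q)/q=\mathbb E[2\phi'(Y)\rho(Y)-\rho(Y)^2].$$
Hence $\sigma_b^2=q\sigma_w^2\,\mathbb E[(\phi'(Y)-\rho(Y))^2]$. Since $\phi'-\rho=y\rho'$, this vanishes only for ReLU-like functions.

(ii) For $0<x<q$, we have $F(x)/x>F(q)/q=1$ and $F(x)\le q$. The variances thus increase to a fixed point of the continuous function $F$, which must be $q$.

(iii) For $k\ge2$, Mehler's formula gives
$$p_k(f)=\frac{\varepsilon^2\,\mathbb E[\Psi(Z)h_k(Z)]^2}{\mathbb E[(1+\varepsilon\Psi'(Z))^2]}.$$
Substitute this in (2). ∎

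**Proof of Proposition 2.** Apply Lemma 2(iii) with $\varepsilon=q^{(\lambda-1)/2}$. Then
$$\Psi'(z)=\frac{\phi'(\sqrt qz)/\alpha-1}{\varepsilon}\longrightarrow\psi'(z).$$
The expansion at $0$ and the boundedness of $\phi'$ give $|\Psi'(z)|\le C|z|^{\lambda-1}$ uniformly in $q$, so the convergence holds in Gaussian $L^2$. Thus $L(f-\mathrm{id})\to tu_\psi$, and Lemma 1 applies.

As $\psi$ is not affine, $u_\psi>0$ on $[0,1)$. So $K_{tu_\psi}(0)$ ranges over $(0,1)$. A flow satisfies $K_u'(x)u(x)=u(K_u(x))$, which at $x=0$ gives $p_1=u_\psi(p_0)/u_\psi(0)$.

By (1), $e_2=(1-x)^2$ and $e_k>(1-x)^2$ on $(0,1)$ for $k\ge3$. Hence $p_1\ge(1-p_0)^2$, with equality exactly when $\psi$ is a polynomial of degree at most two. By homogeneity, such a $\psi$ is a multiple of $x^2$. ∎

### A.4 Sharp bounds in every degree: proofs of Propositions 3 and 4

The key step replaces the sum in the composition formula by a maximum.

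**Lemma 3.** *Let $H,g$ be pgfs vanishing at $0$, with $\tau=g'(0)\in(0,1)$. Then $p_1(H\circ g)=\tau p_1(H)$ and, for $k\ge2$,*
$$p_k(H\circ g)\le\tau^kp_k(H)+\max_{1\le i<k}(1-\tau^i)\,p_i(H).$$

*Proof.* The first identity is the chain rule. Let $\xi_1,\xi_2,\dots$ be independent with pgf $g(x)/x$, and let $\Sigma_i=\xi_1+\dots+\xi_i$. Then
$$p_k(H\circ g)=\tau^kp_k(H)+\sum_{1\le i<k}(1-\tau^i)\,p_i(H)\,\mathbb P(i+\Sigma_i=k\mid\Sigma_i>0).$$
It suffices to show that these conditional probabilities sum to at most one.

Split $\Sigma_i$ at its first non-zero term. Given $\Sigma_i>0$, it has the law of $\xi^*+\Sigma_{J_i}$. Here $\xi^*$ has the law of $\xi_1$ given $\xi_1>0$, the probability $\mathbb P(J_i=j)$ is proportional to $\tau^{-j}$ on $\{0,\dots,i-1\}$, and $\xi^*$, $J_i$ and $(\xi_j)$ are independent.

The law of $J_i$ is that of $J_{i+1}$ given $J_{i+1}<i$. We can therefore couple these variables by their quantiles so that $J_1\le J_2\le\cdots$. With the same $\xi^*$ and $(\xi_j)$ for all $i$, the variables $i+\xi^*+\Sigma_{J_i}$ are strictly increasing in $i$. At most one of them equals $k$. ∎

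**Lemma 4.** *Let $\theta\in(0,1)$, and let $H$ be a finite composition of pgfs $g$ with $g(0)=0$ and $g'(0)\ge\theta$. Then $p_k(H)\le B_k(\theta)$ and $p_k(H)\le\theta^{1-k}p_1(H)$ for all $k\ge2$.*

*Proof.* Write $[k]=1+\theta+\dots+\theta^{k-1}$. The function $z-z^k$ is concave on $[0,1]$, with maximum $(k-1)C_k$ at $z_k=k^{-1/(k-1)}$. For $s\in[0,1]$, define
$$U_k(s)=\max_{s\le z\le1}\frac{z-z^k}{[k]-1}.$$
This function is non-increasing in $s$ and at most $B_k(\theta)$. The maximum is attained at $z=\max(s,z_k)$.

**Step 1: $[k]U_k(s)$ is non-decreasing in $k\ge2$.** Write $[k]U_k(s)=A_k\max_{s\le z\le1}v_k(z)$, where
$$A_k=\frac{(k-1)[k]}{k\,\theta\,[k-1]},\qquad v_k(z)=\frac k{k-1}(z-z^k).$$
We have $[k+1][k-1]=[k]^2-\theta^{k-1}$, and $[k]^2\ge k^2\theta^{k-1}$ by the AM–GM inequality. Hence
$$\frac{A_{k+1}}{A_k}=\frac{k^2}{k^2-1}\Big(1-\frac{\theta^{k-1}}{[k]^2}\Big)\ge1.$$
For $z\in[z_k,1]$, we have $kz^{k-1}\ge1$ and $k(1-z)\ge1-z^k$. Hence
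$$v_{k+1}(z)-v_k(z)=\frac z{k(k-1)}\Big(k^2z^{k-1}(1-z)-(1-z^k)\Big)\ge0.$$
Taking $z=\max(s,z_k)$ proves Step 1.

**Step 2: $p_k(H)\le U_k(p_1(H))$ for all $k\ge2$.** This holds for $H=\mathrm{id}$. Assume it for $H$, put $s=p_1(H)$, and consider $H\circ g$ with $\tau=g'(0)\in[\theta,1)$. (If $\tau=1$, then $g=\mathrm{id}$.) By Lemma 3, it suffices to check that
$$\tau^kU_k(s)+(1-\tau^i)p_i(H)\le U_k(\tau s)\qquad\text{for }1\le i<k.\tag{4}$$

Suppose first that $i\ge2$. The ratio
$$\frac{1-\tau^k}{1-\tau^i}=1+\frac{1+\tau+\dots+\tau^{k-i-1}}{\tau^{-1}+\dots+\tau^{-i}}$$
increases with $\tau$, so it is at least $[k]/[i]$. Step 1 then gives $(1-\tau^i)U_i(s)\le(1-\tau^k)U_k(s)$. The left side of (4) is thus at most $U_k(s)\le U_k(\tau s)$.

Suppose next that $i=1$, and put $z=\max(s,z_k)$. Since $\tau\ge\theta$, we have $(1-\tau)([k]-1)\le\tau-\tau^k$. The left side of (4) is thus at most
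$$\frac{\tau^k(z-z^k)+(\tau-\tau^k)z}{[k]-1}=\frac{\tau z-(\tau z)^k}{[k]-1}\le U_k(\tau s).$$

**Step 3: comparison with $p_1$.** We use the same induction. If $p_i(H)\le\theta^{1-i}s$ for all $i\ge1$, then Lemma 3 and $\theta\le\tau$ give
$$p_k(H\circ g)\le\theta^{1-k}s\,\big(\tau^k+\theta(1-\tau^{k-1})\big)\le\theta^{1-k}\tau s.\qquad∎$$

**Proof of Proposition 3.** Put $x_0=0$ and $x_l=f_l(x_{l-1})<1$. The offspring laws of the reduced process are
$$g_l(x)=\frac{f_l\big(x_{l-1}+(1-x_{l-1})x\big)-x_l}{1-x_l}.$$
These are pgfs vanishing at $0$, and $g_L\circ\dots\circ g_1=(K-p_0)/(1-p_0)$. By convexity of $f_l$,
$$g_l'(0)=f_l'(x_{l-1})\,\frac{1-x_{l-1}}{1-x_l}\ge\frac{f_l'(0)}{f_l'(1)}\ge\theta.\tag{5}$$
Lemma 4 gives both bounds on $p_k$.

With $\eta=(1-\theta)/\theta$, Bernoulli's inequality gives
$$\theta+\dots+\theta^{k-1}=\frac{1-(1+\eta)^{-(k-1)}}\eta\ge\frac{k-1}{1+(k-1)\eta}.$$
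Since $(k-1)C_k\le1$, it follows that $B_k(\theta)\le C_k+\eta$.

For $f(x)=\theta x+(1-\theta)x^k$, we have $p_0=0$ and $p_k(f^{\circ(l+1)})=\theta^kp_k(f^{\circ l})+(1-\theta)\theta^l$. Hence
$$p_k(f^{\circ L})=\frac{\theta^L-\theta^{kL}}{[k]-1},$$
which equals $B_k(\theta)$ when $\theta^L=z_k$. ∎

**Proof of Proposition 4.** Write $p=p_k(f^{\circ L})$. We may assume $p>C_k$, so $f$ is neither constant nor the identity. Put $\delta=1-f'(0)=f(0)+T_1$.

We first show that
$$p-C_k\le2\delta.\tag{6}$$
This is trivial if $\delta\ge1/2$. Otherwise, since $x_l\ge x_{l-1}$, the identity in (5) gives $g_l'(0)\ge1-\delta$. Lemma 4 then gives $p\le B_k(1-\delta)\le C_k+\delta/(1-\delta)$, which implies (6).

**Bound on $T_1$.** Let $x_j'=f^{\circ j}(1-1/k)$, $d_j=x_j'-x_j$ and $R_j=(1-x_j')/(1-x_j)$. Then $R_0=1/k$ and $R_j\le1$. Since $G(x_j)\le1$ and $G'\ge T_1$,
$$\frac{R_{j+1}}{R_j}=\frac{G(x_j')}{G(x_j)}\ge1+T_1d_j.$$
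In particular, $d_j=\gamma_j(1-R_j)$ is non-increasing. For $j\le L$ this gives
$$d_j\ge d_L\ge p(1-1/k)^k\ge p/4.$$
Thus $(1+T_1p/4)^L\le k$. As $\log(1+z)\ge4z/5$ on $[0,1/4]$, we obtain $T_1p\le5\log k/L$.

**Bound on $f(0)$.** Since $T_i\le T_1$ for $i\ge1$, we have $\gamma_{j+1}\le(1-f(0))\gamma_j+T_1$. Summing over $j<L$ and using $\gamma_j\ge\gamma_L\ge p$ gives $f(0)\,p\le1/L+T_1$.

Together, these bounds give
$$\delta p^2\le\frac1L+2T_1p\le\frac{1+10\log k}L.$$
With (6) and $2\le3\log k$, this proves the first claim. The two upper bounds on the supremum follow from $p\ge1/(2k)$ and from $p\ge p-C_k$, respectively. The lower bound is given by the example in Proposition 3, since $B_k(\theta)\ge C_k$. ∎

### A.5 A universal activation function: proof of Proposition 5

**(i)** By (2), $L_n(f_n-\mathrm{id})=\int e_k\,\mu_n(dk)$ for a measure $\mu_n$ of mass $L_nf_n(0)$. By (3), these masses are bounded, which proves the first claim. A subsequence of $\mu_n$ converges weakly on the compact space $\{2,3,\dots,\infty\}$. The map $k\mapsto e_k$ is continuous from this space to $C[0,1]$. Along the subsequence, $L_n(f_n-\mathrm{id})$ therefore converges to an element of $\mathcal U$, and Lemma 1 applies.

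**(ii)** We place a different perturbation of the identity at each of a sequence of scales near the origin. The signs of its Hermite coefficients do not affect the kernel, and we use them to make the variance fixed point attracting.

**Step 1: the targets.** List the finite sums $u_n=\sum_{k\ge2}(k-1)\beta_{n,k}e_k$ with rational $\beta_{n,k}\ge0$ and $\beta_{n,3}>0$, repeating each one infinitely often. Every $u\in\mathcal U$ is a subsequential limit of $(u_n)$. Put
$$P_n=\sum_{k\ge2}(-1)^{\lfloor k/2\rfloor}\sqrt{\beta_{n,k}}\,h_k+\text{an affine function},$$
with the affine part chosen so that $P_n(0)=P_n'(0)=0$. Then $u_{P_n}=u_n$.

We have $h_k'=\sqrt k\,h_{k-1}$. The mean $\mathbb E[h_{2j}(\sqrt sZ)]$ is a positive multiple of $(s-1)^j$, and the odd polynomials have mean zero. Our choice of signs therefore gives $\kappa_n>0$ such that
$$\mathbb E[P_n'(\sqrt sZ)]-\mathbb E[P_n'(Z)]\ge\kappa_n(1-s),\qquad0<s\le1.\tag{7}$$

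**Step 2: stability under perturbation.** For $\Psi\in C^1$ with $\Psi(0)=0$, let $\|\Psi\|=\sup_z|\Psi'(z)|e^{-|z|}$. This norm controls the Gaussian $L^2$ norm of $\Psi'$.

Suppose that $\phi$ is as in Lemma 2 and that $\phi(\sqrt qz)=\sqrt q(z+\varepsilon\Psi(z))$. Gaussian integration by parts gives
$$A(s):=\frac{V(sq)}{sq}=1+2\varepsilon\,\mathbb E[\Psi'(\sqrt sZ)]+\varepsilon^2\,\mathbb E[Z^2R(\sqrt sZ)],$$
where $R(z)=\Psi(z)^2/z^2\le\|\Psi\|^2e^{2|z|}$.

There is an absolute constant $C$ such that, for measurable $w$ with $|w(z)|\le e^{2|z|}$ and for $j\in\{0,2\}$,
$$\big|\mathbb E[Z^jw(\sqrt sZ)]-\mathbb E[Z^jw(Z)]\big|\le C(1-s),\qquad0<s\le1.$$
For $s\le1/2$, bound the two terms separately. For $s\ge1/2$, substitute $y=\sqrt sZ$ and differentiate the weight $(y/\sqrt s)^je^{-y^2/2s}/\sqrt{2\pi s}$ in $s$.

Combining this estimate with (7), we obtain
$$A(s)-A(1)\ge\varepsilon(1-s)\big(2\kappa_n-2C\|\Psi-P_n\|-C\varepsilon\|\Psi\|^2\big).$$
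By this inequality and Lemma 2(iii), there is $\eta_n\in(0,1/n]$ such that $\|\Psi-P_n\|\le\eta_n$ and $0<\varepsilon\le\eta_n$ imply
$$A\ge A(1)\ \text{on }(0,1],\qquad\sup_{[0,1]}\big|\lceil\varepsilon^{-2}\rceil(f-\mathrm{id})-u_n\big|\le1/n.\tag{8}$$

**Step 3: the construction.** Take a smooth increasing $\phi_0$ that equals Tanh outside the prescribed neighbourhood and equals the identity on a smaller interval $I$ around $0$. Since $P_n(z)=O(z^2)$ at $0$, cutting $P_n$ off near $0$ and near infinity gives $\psi_n\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\|\psi_n-P_n\|\le\eta_n/3$. Define inductively
$$\phi_n=\phi_{n-1}+\Delta_n,\qquad\Delta_n(y)=\varepsilon_nr_n\,\psi_n(y/r_n),\qquad\varepsilon_n=r_n^n.$$
We choose $r_n\in(0,\eta_n]$ so small that:

1. $\Delta_n$ is supported in $I$.
2. $\|\Delta_n\|_{C^n}\le2^{-n}\min\{1/2,\ \min_{j<n}\varepsilon_j\eta_j/3\}$.
3. The function $z\mapsto(\phi_{n-1}(r_nz)-r_nz)/(\varepsilon_nr_n)$ has norm $\|\cdot\|$ at most $\eta_n/3$.

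Condition 2 can be met because $\|\Delta_n\|_{C^n}=O(r_n)$. For condition 3, note that $\phi_{n-1}$ is Lipschitz and equals the identity on some $[-c,c]$. The norm in question is therefore $O(r_n^{-n}e^{-c/r_n})$.

The limit $\phi=\lim_n\phi_n$ is $C^\infty$ and Lipschitz, and $\phi(0)=0$. It equals $\phi_0$ outside $I$ and has derivative at least $1/2$ on $I$. So $\phi$ is increasing, and $V$ is non-decreasing.

Take $q=r_n^2$ and $\varepsilon=\varepsilon_n$. The corresponding $\Psi$ satisfies $\|\Psi-P_n\|\le\eta_n$, because the earlier terms, the cut-off and the later terms each contribute at most $\eta_n/3$. Thus (8) holds.

By Lemma 2, the critical parameters at this $q$ are on the EOC, and $\sigma_{b,n}\le r_n\to0$. Put $L_n=\lceil\varepsilon_n^{-2}\rceil$. Along any subsequence with $u_n\to u$, (8) and Lemma 1 show that the kernels converge to $K_u$. ∎

### A.6 High degrees on the edge of chaos: proof of Proposition 6

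Consider critical kernels with $L\to\infty$. Along a subsequence, either $p_0\to1$, so that $p_k\to0$, or Proposition 5(i) gives a limit in $\mathcal K$. Conversely, $(\mathrm{id}+u/L)^{\circ L}\to K_u$ for every $u$ in the dense set $\mathcal U_0$. This proves the middle equality.

**Lower bound.** For $u=te_2$, solving the differential equation gives $p_k=\gamma^2(1-\gamma)^{k-1}$ with $\gamma=1/(1+t)$. Take $\gamma=2/(k+1)$ and use $(1+\frac2{k-1})^{k-1}\le e^2$.

**Upper bound.** By density and a change of time, it suffices to treat the flow $\Phi_t$ of some $u\in\mathcal U_0$ with $u(0)=1$, at every time $t$.

We have $\Phi_t'=\exp\int_0^tu'(\Phi_s)\,ds$. Differentiating in $x$ and using $\Phi_s'=\partial_s\Phi_s/u$ gives, on $[0,1)$,
$$x\Phi_t''=\Phi_t'\,D_t,\qquad D_t(x)=x\int_0^tu''(\Phi_s)\,\Phi_s'\,ds=x\,\frac{u'(\Phi_t(x))-u'(x)}{u(x)}.$$
The integral shows that the coefficients of $D_t$ are non-negative and non-decreasing in $t$. As $t\to\infty$, we have $\Phi_t\to1$ and $u'(1)=0$. These coefficients are therefore bounded by those of $-xu'(x)/u(x)=\sum_{j\ge1}d_jx^j$. The coefficients of $\Phi_t'$ are non-negative and sum to $\Phi_t'(1)=1$. Comparing coefficients of $x^{k-1}$ gives
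$$k(k-1)\,p_k(\Phi_t)\le\sup_jd_j.$$
It remains to prove that $d_j\le4$.

Write $u=\sum_{M\ge1}w_Me_{M+1}$, where $\sum_Mw_M=1$. Then $u=(1-x)(1-g)$, where $g$ is the pgf of a variable $X$ that is uniform on $\{1,\dots,M\}$ with probability $w_M$. Define $v_n$ by $1/(1-g)=\sum_nv_nx^n$. Put $S_n=v_0+\dots+v_{n-1}$, with $S_n=0$ for $n\le0$. Then $x/u(x)=\sum_nS_nx^n$, and for $j,n\ge1$,
$$d_j=\sum_Mw_M\frac{M+1}M\,(S_j-S_{j-M}),\qquad v_n=\sum_Mw_M\frac{S_n-S_{n-M}}M.\tag{9}$$

The sequence $S_n/n$ is non-increasing. Indeed, if this holds up to $n$, then
$$S_n-S_{n-M}\le\min(M,n)\,S_n/n.\tag{10}$$
By (9), it follows that $v_n\le S_n/n$, and so $S_{n+1}/(n+1)\le S_n/n$. Thus (10) holds for every $n$.

If $X\le M$, then $\min(X,j)\ge X\min(M,j)/M$. Using this together with (9) and (10), we get
$$d_j\le\frac{S_j}j\sum_Mw_M\frac{M+1}M\min(M,j)\le\frac{2S_j}j\,\mathbb E[\min(X,j)].$$

Finally, let $X_1,X_2,\dots$ be independent copies of $X$, and let $N$ be the first index at which their sum is at least $j$. Then $\mathbb E[N]=S_j$, and Wald's identity gives
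$$S_j\,\mathbb E[\min(X,j)]=\mathbb E\Big[\sum_{i\le N}\min(X_i,j)\Big]\le2j.$$
Hence $d_j\le4$. ∎
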